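\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\pass}{pass}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Partial Identifiability From Repeated Confounded Measurements:\\
A Trichotomy and an Exact Exponent for Polyhedral Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repeated measurements of a discrete variable are usually analyzed by assuming that all units share the same error probabilities. We study what they identify without this assumption. In our model, $K$ proxies are independent and identically distributed given the true value and an arbitrary unobserved confounder, and each unit's error probabilities obey known linear constraints. We consider any \emph{polyhedral} population, meaning one whose error probabilities follow a finite mixture of regular densities on polytopes of any dimension. We prove that each sharp bound on a mean either reaches its limit at a finite $K$, or converges exponentially, or converges polynomially. Finitely many linear feasibility checks decide which case holds. The exact exponent is the height of the lowest pass of the population's Siciak extremal function, a function of \emph{complex} error probabilities. For full-dimensional, nondegenerate populations we also determine the accuracy of the best honest confidence bound at every sample size, up to factors polynomial in $K$. One linear program attains this accuracy at all such populations.
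\end{abstract}

\section{Introduction}

When a variable cannot be measured reliably, a common remedy is to measure it several times. A scan is read by several radiologists, or a document is labeled by several coders. The standard analysis fits a latent class model \cite{hui,allman}. Such models obtain point identification by assuming that units with the same true value have the same error probabilities. This fails as soon as some scans or documents are harder than others.

Finkelstein, Adams, Saria and Shpitser \cite{fass} argue for weakening such assumptions and reporting bounds. They allow an arbitrary latent variable to confound the truth and its proxies, restrict the errors by linear constraints, and compute sharp bounds by linear programming. They note that several proxies can be accommodated. Their work leaves open how much the analyst gives up. Can more measurements make up for the weaker assumptions, and how quickly?

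We answer this question for proxies that are independent and identically distributed within a unit, with the linear constraints imposed on each unit. A worst case analysis would often be vacuous. For example, if we assume only that the true value is a most likely response, then no number of proxies helps in a population that guesses at random. We therefore work at a fixed population, which may be any member of the \textbf{polyhedral} class defined in Section \ref{sec:rate}. The analyst neither knows this population nor assumes that it is polyhedral. For arbitrary finite state spaces and arbitrary linear constraints, we obtain the following results.

\begin{enumerate}
\item A sharp bound on a mean converges to its limit in finitely many steps, exponentially, or polynomially. We give a geometric criterion for each case (Theorem \ref{thm:main}).
\item The exponent of convergence exists and is given by a mountain pass formula (Theorem \ref{thm:main}). The population determines the landscape, and the assumptions determine only the endpoints of the path. In consequence, very weak assumptions can give the same exponent as exact knowledge of the range of error probabilities.
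\item For full-dimensional populations on which the largest admissible value of the target is not constant, a related formula gives the accuracy of the best confidence bound from $n$ units, up to factors polynomial in $K$ (Theorem \ref{thm:sample}).
\item When each unit's response distribution determines its true value, sharp bounds on linear causal parameters in the graphs of \cite{fass} converge to the bounds without measurement error. They do so at least at the rate of the slowest stratum (Corollary \ref{cor:causal}).
\end{enumerate}

Section \ref{sec:related} describes the earlier work on which we build. All proofs are in the appendices.

\section{The repeated measurement problem and the LP formulation}
\label{sec:model}

Let $X\in\mathcal X$ be unobserved and let $Y_1,\dots,Y_K\in\mathcal Y$ be its proxies. Both sets are finite, and $d=|\mathcal Y|-1\ge1$. The \textbf{target parameter} is $\eta=E[h(X)]$ for a known function $h$. A latent variable $\Lambda$ of arbitrary cardinality is a parent of $X$ and of every proxy. Write $\Delta$ for the simplex of distributions on $\mathcal Y$. We make two assumptions.

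\begin{enumerate}
\item[(M1)] Replication: given $(X,\Lambda)$, the proxies are independent with a common distribution $q=q(X,\Lambda)\in\Delta$.
\item[(M2)] Measurement error constraints: $q\in C_X$ almost surely, where the $C_x\subseteq\Delta$ are known nonempty polytopes.
\end{enumerate}

Assumption (M1) holds by design if each measurement is made by a rater drawn independently from a pool and measurements do not affect one another. Assumption (M2) covers unit level versions of the constraints in \cite{fass}. These include bounded error ($q_x\ge1-\epsilon$), unidirectional error, symmetric error, and error probabilities that decrease with distance. It is stronger than imposing the same constraints on population averages, as \cite{fass} do. The polytopes may overlap and may have any dimension.

Let $\mu$ be the distribution of $q$ in the population. It is supported on $C=\bigcup_xC_x$. The vector $t=(t_y)_{y\in\mathcal Y}$ of response counts is sufficient and takes $J\le(K+1)^d$ values. Its distribution is
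\[
P_\mu(t)=\int Q_q(t)\,d\mu(q),\qquad Q_q(t)=\binom Kt\prod_yq_y^{t_y}.
\]
For $q\in C$, let $h^+(q)=\max\{h(x):q\in C_x\}$ be the largest value of $h$ that (M2) permits. This function is upper semicontinuous. The sharp upper bound $U_K$ on $\eta$ is the maximum of the following linear program (LP), whose variable is a probability measure $\nu$ on $C$:
\begin{align}
\text{objective:}\quad&\int h^+\,d\nu\label{eq:lp}\\
\text{constraints:}\quad&P_\nu(t)=P_\mu(t)\quad\forall t.\nonumber
\end{align}
If $\mu$ itself were known, the sharp upper bound would be $U_\infty=\int h^+d\mu$. Our object of study is the gap $U_K-U_\infty\ge0$. The sharp lower bounds $L_K$ and $L_\infty$ are treated by replacing $h$ with $-h$.

Throughout, $K\ge2$. We write $F\lesssim F'$ if $F\le K^\kappa F'$ for a constant $\kappa$, and $F\approx F'$ if this holds in both directions. Constants may depend on the model and the population, but not on $K$ or on the sample size.

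\section{The rate of identification}
\label{sec:rate}

\subsection{Polyhedral populations}

We call $\mu$ \textbf{polyhedral} if it is a finite sum of measures $\mu_i$, each supported on a polytope $S_i$, with two properties. First, $\mu_i$ has a bounded density with respect to Lebesgue measure on the affine hull of $S_i$. Second, for some $\gamma$, every ball of small radius $r$ centered in $S_i$ has $\mu_i$-mass at least $r^\gamma$. Point masses are allowed, so every classical latent class model is included. So are densities bounded above and below on polytopes of any dimension, and Dirichlet densities with parameters at least one.

Cut each $S_i$ by the hyperplanes that define the $C_x$, keep the cells of the same dimension as $S_i$, and restrict $\mu_i$ to them. This preserves both properties. We call the resulting polytopes $S_1,\dots,S_m$ the \textbf{pieces} of the population and put $S=\bigcup_iS_i$. On the relative interior of $S_i$, the function $h^+$ has a constant value $h_i$. Let
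\[
T_i=\bigcup_{x:\,h(x)>h_i}C_x
\]
be the set of response distributions that permit a larger value. Note that $S_j\subseteq T_i$ whenever $h_j>h_i$.

\subsection{The mountain pass formula}

Let $H=\{z\in\mathbb C^{\mathcal Y}:\sum_yz_y=1\}$ be the space of complex response distributions, and let $H_i\subseteq H$ be the complex affine hull of $S_i$. The \textbf{extremal function} of $S$, introduced by Siciak \cite{siciak}, is
\[
G(z)=\sup\Big\{\tfrac1k\log|p(z)|:\ k\ge1,\ p\text{ a polynomial of degree}\le k,\ |p|\le1\text{ on }S\Big\}\in[0,\infty].
\]
It measures how hard it is to extrapolate from the population to $z$. We do not regularize it, so it retains information about pieces of lower dimension.

A \textbf{crossing} is a compact connected set $\Gamma\subseteq H$ that meets both $S_i$ and $T_i$ for some $i$. For a function $u$ on $H$, define
\[
\pass(u)=\inf_{\Gamma\text{ a crossing}}\ \sup_{z\in\Gamma}u(z),
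\]
with $\inf\emptyset=\infty$.

\begin{theorem}\label{thm:main}
Assume (M1) and (M2), let $\mu$ be polyhedral, and put $c=\pass(G)$. Then
\[
\lim_{K\to\infty}-\frac1K\log(U_K-U_\infty)=c.
\]
Moreover, exactly one of the following cases holds.
\begin{enumerate}
\item[(a)] \textbf{Finite.} We have $H_i\cap T_i=\emptyset$ for all $i$, and $H_i\cap H_j=\emptyset$ whenever $h_i\ne h_j$. Then $c=\infty$, and $U_K=U_\infty$ for all $K\ge\max(m^2,2m)$.
\item[(b)] \textbf{Polynomial.} We have $S_i\cap T_i\neq\emptyset$ for some $i$. Then $c=0$, and $K^{-\kappa}\le U_K-U_\infty=O(1/K)$ for some $\kappa$. The order is exactly $1/K$ if, before cutting, some component of $\mu$ has a density bounded away from zero and $h^+$ is not almost surely constant under it.
\item[(c)] \textbf{Exponential.} Neither condition holds. Then $0<c<\infty$. If all pieces have dimension $d$, then $U_K-U_\infty\approx e^{-cK}$.
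\end{enumerate}
\end{theorem}

Given the pieces, the conditions in (a) and (b) are linear feasibility problems over the reals.

The idea behind the formula is as follows. The dual of \eqref{eq:lp} asks for a polynomial of degree $K$ that lies above $h^+$ on $C$ and nearly equals it on the population. If the gap is $\delta$, this polynomial is flat to within about $\delta$ on each piece. Its slope at $z$ is then at most about $\delta e^{KG(z)}$. It must nevertheless rise along every crossing, which forces $\delta\gtrsim e^{-cK}$. The main work is to show that this is the only obstruction.

Suppose now that $q$ \textbf{determines} $X$, meaning that $\mu$ gives no mass to the overlaps of the $C_x$. Then $L_\infty=U_\infty=\eta$. Write $S^x$ for the support of $q$ given $X=x$, which we take to be empty if $P(X=x)=0$.

\begin{corollary}\label{cor:width}
If the conditions of Theorem \ref{thm:main} hold and $q$ determines $X$, then
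\[
\lim_{K\to\infty}-\frac1K\log(U_K-L_K)=\inf_\Gamma\sup_{z\in\Gamma}G(z).
\]
The infimum is over compact connected sets that meet $S^x$ and $C_{x'}$ for some $x,x'$ with $h(x)\ne h(x')$.
\end{corollary}

The function $G$ does not depend on the analyst's assumptions. Enlarging the polytopes $C_x$ therefore leaves the exponent unchanged until one of them can be reached by a lower route.

\subsection*{Application: Bounding $E[X]$ when some responses are guesses}

Let $\mathcal X=\mathcal Y=\{1,\dots,k\}$, with every value of $X$ having positive probability. Suppose that each response is a uniform guess with probability $\theta$ and is otherwise correct. Given $X$, let $\theta$ vary across units with a density bounded above and below on $[\theta_0,\theta_1]$, where $\theta_0<\theta_1<1$. Put
\[
\rho=\frac{2-\theta_0-\theta_1}{\theta_1-\theta_0}.
\]
The analyst knows none of this and assumes only that the truth is a most likely response, so that $C_x=\{q:q_x\ge q_y\ \forall y\}$. Appendix \ref{app:cor} shows that the sharp bounds on $E[X]$ have width $e^{-cK+o(K)}$, where
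\begin{equation}\label{eq:example}
c=\tfrac12\log\rho\quad\text{if }k=2,\qquad\qquad c=\arccosh\rho\quad\text{if }k\ge3.
\end{equation}
An analyst who knew the guessing mechanism and the interval $[\theta_0,\theta_1]$ would obtain the same exponent.

For $\theta\in[0.3,0.5]$ and $k=2$, we get $e^{-c}=0.408$. The corresponding factor for the error rate of a majority vote is $0.866$. For $k\ge3$ we get $e^{-c}=0.084$. \hfill\qedsymbol

\section{Bounds from a finite sample}
\label{sec:sample}

Suppose that we observe $n$ independent units, and fix $\alpha\in(0,1/4)$. An upper confidence bound is \textbf{honest} if it is at least $\eta$ with probability at least $1-\alpha$ in every population satisfying (M1) and (M2). Let $\hat P$ be the empirical distribution of the counts. Define $\hat U$ by replacing the constraints in \eqref{eq:lp} with
\[
\Big|\sqrt{P_\nu(t)}-\sqrt{\hat P(t)}\Big|\le\sqrt{\frac J{\alpha n}}\qquad\forall t,
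\]
and set $\hat U=\max h$ if these are infeasible. Each constraint confines $P_\nu(t)$ to an interval, so the program remains linear.

Sampling noise limits the polynomials that can be used, and this lowers the landscape. Put $s=(\log n)/(2K)$ and
\[
V_s(z)=\min\Big\{s+\frac12\log\inf_{q\in S,\ q>0}\sum_y\frac{|z_y|^2}{q_y},\quad 2s+\log\|z\|_1\Big\}.
\]
Let $G_s$ be the largest plurisubharmonic function on $H$ lying below $\min(G,V_s)$. Recall that an upper semicontinuous function is plurisubharmonic if it is subharmonic on every complex line.

\begin{theorem}\label{thm:sample}
Assume (M1) and (M2). The bound $\hat U$ is honest. For every $\mu$, $n$ and $K$ there is a number $\omega\ge0$ with the following properties.
\begin{enumerate}
\item[(a)] Under $\mu$, we have $\hat U-U_\infty\le4J\omega/\alpha$ with probability at least $1-\alpha$. Every honest bound $\tilde U$ has $\tilde U-U_\infty\ge\alpha^2\omega/(4J)$ with probability at least $1-2\alpha$.
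\item[(b)] Suppose that $\mu$ is polyhedral, all its pieces have dimension $d$, and $h^+$ is not almost surely constant. Then, uniformly in $n$ and $K$,
\[
\omega\approx n^{-1/2}+e^{-K\pass(G_s)}.
\]
\end{enumerate}
\end{theorem}

Part (a) is a standard modulus of continuity argument \cite{donoho,cai}. The new content is part (b), which evaluates the modulus. When $K$ is proportional to $\log n$, it gives the exact power of $n$ in the best attainable accuracy at the given population. In particular, honest inference at the parametric rate, up to logarithmic factors, is possible exactly when $\pass(G_s)\ge s$.

\section{Causal parameters}
\label{sec:causal}

Consider a graph from Proposition 1 of \cite{fass}. It has instruments $\mathbf A$, each value of which has positive probability, and a set of variables all confounded by $\Lambda$. Suppose that these variables are $X$ and some observed discrete variables $\mathbf O$. Let $\psi$ be the joint distribution of their potential outcomes. The distribution $P(\mathbf O,X\mid\mathbf A)$ is linear in $\psi$. We allow further linear constraints on $\psi$, such as monotonicity, and any target that is linear in $\psi$. The \textbf{oracle bounds} are the sharp bounds that would hold if $X$ were observed.

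Now attach $K$ proxies without children. We allow fully differential error, so $q$ may depend on $(\Lambda,\mathbf A,\mathbf O,X)$. Assumptions (M1) and (M2) are imposed given all of these variables.

\begin{corollary}\label{cor:causal}
Suppose that, in each stratum of $(\mathbf A,\mathbf O)$, the distribution of $q$ is polyhedral and $q$ determines $X$. Let $c_*$ be the smallest exponent in Corollary \ref{cor:width} over the strata, computed for an injective $h$. Then the sharp bounds contain the oracle bounds, and each endpoint differs from its oracle value by $O(1/K)$. If $c_*<\infty$, the difference is also at most $e^{-c_*K+o(K)}$. If $c_*=\infty$, it is zero for all large $K$.
\end{corollary}

\subsection*{Application: The ATE with a mismeasured outcome}

In the instrumental variable model with binary instrument, treatment and outcome $X$, the oracle bounds on the average treatment effect (ATE) are those of Balke and Pearl \cite{balke}. Under the conditions of Corollary \ref{cor:causal}, repeated measurement of the outcome recovers these bounds, even if the errors depend on treatment and on compliance type.

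In a randomized trial without further causal constraints, the exponent is exact. Because $q$ may depend on treatment, any two compatible distributions of $(X,q)$ for the two arms can be combined by an independent coupling. The width of the ATE bounds is thus the sum of the widths for the two arm means, and its exponent equals $c_*$. \hfill\qedsymbol

\section{Related work}
\label{sec:related}

Linear programs for sharp causal bounds go back to Balke and Pearl \cite{balke}. Besides \cite{fass}, later work has widened the class of problems that can be solved \cite{sachs,duarte} and has studied when one LP suffices \cite{bellot}. These papers treat a fixed set of variables. For panel data, \cite{chern,davezies} give upper bounds, some of them exponential, on the width of identified sets as the number of periods grows.

Our model is a mixture of multinomials. Mixtures with finitely many components are determined by finitely many replicates \cite{vandermeulen}, which covers the instance of Theorem \ref{thm:main}(a) in which all pieces are points. For binary proxies, \cite{tian,vinayak,leekennedy} study estimation of the mixing distribution, and \cite{threshold} gives minimax rates for the mass above a threshold. Lee and Valiant \cite{leevaliant} study the binary case of our model with error rates bounded away from one half. They find the optimal total number of adaptively allocated measurements up to a constant factor. We are not aware of earlier work that gives the exact exponent at a fixed population for general state spaces and constraints. The bound $\hat U$ is an instance of the localization method of \cite{ignatiadis}. Polyanskiy and Wu \cite{polyanskiy} use one-variable complex analysis to evaluate worst case moduli in other mixture problems.

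In one variable, the link between moment bounds and extremal polynomials is the classical theory of Chebyshev, Markov and Stieltjes \cite{karlin}. The value $\frac12\log\rho$ in \eqref{eq:example} is also the rate of uniform approximation of the sign function on two intervals \cite{eremenko}. In several variables, Siciak's form of the Bernstein--Walsh theorem \cite{siciak} gives the limit superior rate of two-sided approximation on regular compact sets. Our problem requires approximation from one side on a larger set, supports of lower dimension, lower bounds for every $K$, and control of sampling variance. We borrow the use of H\"ormander's estimate from proofs of that theorem (see \cite{levenberg}), the use of sums of squared peak functions from Demailly \cite{demailly}, and the majorants of Beurling and Selberg from \cite{vaaler}.

\section{Discussion}

For replicated proxies with unit level linear error constraints, we have classified the convergence of sharp bounds at every polyhedral population and found its exact exponent. The results support the case for weak assumptions made in \cite{fass}. The bounds adapt to the heterogeneity that is actually present, and in our example a weak ordering assumption has the same exponent as the correct parametric form of the errors.

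The results have limits. The polynomial factors depend on the population and may be large at small $K$. In the polynomial case, we find the exact order only under the additional condition in Theorem \ref{thm:main}(b). The finite sample formula is proved only for full-dimensional pieces. Finally, we do not treat proxies that influence one another or that have different distributions within a unit.

\appendix

\section{Duality and polynomial inequalities}

For a real function $f$ of the counts, put $p_f(z)=\sum_tf(t)Q_z(t)$. By homogenization, every real polynomial of degree at most $K$ on $H$ has this form. A \textbf{majorant} is a real polynomial $p$ of degree at most $K$ with $p\ge h^+$ on $C$. Its \textbf{excess} is $\int(p-h^+)\,d\mu$. For weights $w(t)\ge0$, define
\[
\omega(w)=\max\Big\{\int h^+d\nu-U_\infty:\ |P_\nu(t)-P_\mu(t)|\le w(t)\ \forall t\Big\},
\]
where $\nu$ ranges over probability measures on $C$.

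\begin{lemma}\label{lem:dual}
Let $\bar p_f=p_f+\max_C(h^+-p_f)$, which is a majorant. Then
\[
\omega(w)=\inf_f\Big\{\int(\bar p_f-h^+)\,d\mu+\sum_tw(t)|f(t)|\Big\}.
\]
In particular, $U_K-U_\infty=\omega(0)$ is the infimum of the excess over all majorants.
\end{lemma}

\begin{proof}
Consider $\int h^+d\nu-U_\infty+\sum_tf(t)(P_\mu(t)-P_\nu(t))+\sum_tw(t)|f(t)|$. It is affine and upper semicontinuous in $\nu$, which ranges over a weakly compact convex set. It is convex and continuous in $f$. Minimizing first over $f$ gives the left side, and maximizing first over $\nu$ gives the right side. The two agree by Sion's minimax theorem.
\end{proof}

Write $\|p\|_T$ for the maximum of $|p|$ on $T$. The first part of the next lemma follows from the known extremal function of a simplex \cite{baran}. We include a proof.

\begin{lemma}\label{lem:poly}
For each polytope $T\subseteq\Delta$ there is a constant $L$ such that, for every complex polynomial $p$ of degree at most $K$ and every $z$ in the complex affine hull of $T$,
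\begin{equation}\label{eq:growth}
|p(z)|\le\|p\|_T\exp\big\{K\arccosh(1+L\dist(z,T))\big\}.
\end{equation}
For each piece of a polyhedral population, $\|p\|_{S_i}\lesssim\int|p|\,d\mu_i$.
\end{lemma}

\begin{proof}
Triangulate $T$ and choose a simplex containing the point of $T$ nearest to $z$. The barycentric coordinates $\beta_j$ of $z$ satisfy $\sum\beta_j=1$ and $\sum|\beta_j|\le1+L\dist(z,T)$. Write $\beta_j=\xi_j^2$. If $\xi$ is real, then $z\in T$ and there is nothing to prove. Otherwise $\sum\xi_j^2=1$ implies that $\xi=e_1\cosh r+ie_2\sinh r$ for real orthonormal vectors $e_1,e_2$, where $\cosh2r=\sum|\beta_j|$.

For real $\theta$, the squared coordinates of $e_1\cos\theta+e_2\sin\theta$ define a point of the simplex. The value of $p$ at this point is a trigonometric polynomial in $\theta$ of degree at most $2K$, bounded by $\|p\|_T$. Its modulus at $\theta=ir$ is therefore at most $\|p\|_Te^{2Kr}$. This proves \eqref{eq:growth}.

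Since $\arccosh(1+v)\le\sqrt{2v}$, we have $|p|=O(\|p\|_{S_i})$ on the points of $H_i$ within distance $K^{-2}$ of $S_i$. Cauchy's estimate bounds the gradient of $p$ along $S_i$ by $O(K^2)\|p\|_{S_i}$. Thus $|p|\ge\|p\|_{S_i}/2$ on the part of $S_i$ within distance of order $K^{-2}$ from a maximizer. That set has $\mu_i$-mass at least $K^{-\kappa}$.
\end{proof}

Call a function $u$ on $H$ \textbf{admissible} with constant $L$ if it is plurisubharmonic, vanishes on $S$, and satisfies
\[
u(\bar z)=u(z),\qquad|u(z)-u(z')|\le L|z-z'|^{1/2},\qquad\log\|z\|_1\le u(z)\le\log\|z\|_1+L.
\]
Such a function is nonnegative, because $\|z\|_1\ge1$ on $H$.

\begin{lemma}\label{lem:adm}
We always have $G\ge\log\|z\|_1$. If $S\subseteq S'\subseteq\Delta$ and $S'$ is a finite union of $d$-dimensional polytopes, then the extremal function $G'$ of $S'$ is admissible.
\end{lemma}

\begin{proof}
Linear forms with coefficients of modulus one are bounded by one on $\Delta$. This gives the lower bound for both $G$ and $G'$. The upper bound for $G'$ follows from \eqref{eq:growth}. If $p$ has degree at most $k$ and $\|p\|_{S'}\le1$, then \eqref{eq:growth} gives $\|p(\cdot+e)\|_{S'}\le\exp(kL|e|^{1/2})$ for a suitable $L$. Hence $G'(z+e)\le G'(z)+L|e|^{1/2}$. A continuous supremum of plurisubharmonic functions is plurisubharmonic. The remaining properties are immediate.
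\end{proof}

\section{Construction of majorants}

Identify $H$ with $\mathbb C^d$ by a real isometry centered at the uniform distribution. We use H\"ormander's estimate \cite[Theorem 4.4.2]{hormander}: if $\phi$ is plurisubharmonic on $\mathbb C^d$ and $g$ is a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\phi}<\infty$, then $\bar\partial v=g$ has a solution with
\[
\int|v|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\phi}.
\]
In this appendix, constants depend on an admissible function only through $L$.

\begin{lemma}\label{lem:dbar}
Let $u$ be admissible, $K\ge d+2$, $z_0\in\Delta$ and $0\le b\le L$. Let $\chi$ be smooth, with $\chi=O(1)$ and $\nabla\chi=O(K^2)$. Suppose that on the support of $\nabla\chi$ we have
\[
|z|=O(1),\qquad|z-z_0|\ge K^{-2},\qquad u(z)\ge b-O(1/K).
\]
Then some polynomial $r$ of degree at most $K$ satisfies $r(z_0)=\chi(z_0)$ and $|r-\chi|\lesssim e^{K(u-b)}$ on $H$.
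\end{lemma}

\begin{proof}
Apply H\"ormander's estimate with $g=\bar\partial\chi$ and $\phi=2(K-d-2)u+2d\log|z-z_0|$. The right side is $\lesssim e^{-2Kb}$. The function $r=\chi-v$ is entire, so $v$ is continuous. Since $|z-z_0|^{-2d}$ is not integrable near $z_0$, we must have $v(z_0)=0$. Since $|z-z_0|^{2d}(1+|z|^2)^2=O(e^{(2d+4)u})$, we also have
\[
\int|v|^2e^{-2Ku}\lesssim e^{-2Kb}.
\]

Let $B$ be the ball of radius $K^{-2}$ about a point $z$. The function $Ku$ varies by $O(1)$ on $B$. By the mean value property, $|r(z)-\chi(z)|$ is at most the sum of the averages of $|v|$ and $|\chi-\chi(z)|$ over $B$. The first average is $\lesssim e^{K(u(z)-b)}$ by Cauchy--Schwarz. The second vanishes unless $B$ meets the support of $\nabla\chi$. In that case it is $O(1)$, while $e^{K(u(z)-b)}$ is bounded below. This proves the estimate. It also shows that $r$ grows at most like $|z|^K$, so $r$ is a polynomial of degree at most $K$.
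\end{proof}

We can make $r$ real by replacing it with $\frac12\big(r(z)+\overline{r(\bar z)}\big)$. For real $\chi$, this preserves the conclusions at real points. It also preserves any bound on $|r|$ that is invariant under conjugation.

\begin{lemma}\label{lem:major}
Suppose that some $T_i$ is nonempty, $u$ is admissible, and $0\le b\le\pass(u)$. Then there is a majorant $p$ with excess $\lesssim e^{-Kb}$ and with $|p|\lesssim1+e^{K(u-b)}$ on $H$.
\end{lemma}

\begin{proof}
Some segment in $\Delta$ is a crossing, so $b\le L$. If $K<2d+4$ or $b\le3L/K$, the constant $\max h$ suffices. Assume otherwise.

\emph{Step 1: approximating a locally constant function.} Each piece lies in one component of the bounded open set $\Omega=\{u<b\}$. The component containing $S_i$ is path connected, so it does not meet $T_i$, since $b\le\pass(u)$. In particular, pieces in the same component have the same value $h_i$. Define $\chi_0=h_i$ on the component containing $S_i$, and $\chi_0=\max h$ everywhere else. Then $\chi_0\ge h^+$ on $C$.

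Let $\chi$ be a mollification of $\chi_0$ at radius $K^{-2}$. On $\{u<b-L/K\}$, it equals $\chi_0$ and is locally constant. Elsewhere, $|\chi-\chi_0|=O(1)=O(e^{K(u-b)})$. Lemma \ref{lem:dbar} applies with any $z_0\in S$. It gives a real polynomial $r$ of degree at most $K$ with
\begin{equation}\label{eq:r}
|r-\chi_0|\le K^{\kappa}e^{K(u-b)}\ \text{ on }\Delta,\qquad|r|\lesssim1+e^{K(u-b)}\ \text{ on }H.
\end{equation}

\emph{Step 2: a positive polynomial of size $e^{Ku}$.} Let $k=\lfloor K/2\rfloor$. For $z_0\in\Delta$, take a bump function that equals one within distance $k^{-2}$ of $z_0$ and vanishes beyond distance $2k^{-2}$. Apply Lemma \ref{lem:dbar} with degree $k$ and level $u(z_0)$. We obtain a real polynomial $g_{z_0}$ with
\[
g_{z_0}(z_0)=1,\qquad|g_{z_0}|\lesssim e^{k(u-u(z_0))}.
\]
By Cauchy's estimate, $g_{z_0}\ge1/2$ at real points within distance $K^{-\kappa'}$ of $z_0$, for a constant $\kappa'\ge2$. Sum $e^{Ku(z_0)}g_{z_0}^2$ over a $K^{-\kappa'}$-net of $\Delta$ of polynomial size, and multiply by a large constant. The result is a real polynomial $R$ of degree at most $K$ with
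\[
R\ge e^{Ku}\ \text{ on }\Delta,\qquad|R|\lesssim e^{Ku}\ \text{ on }H.
\]

\emph{Step 3: combining the two.} Put $p=r+K^\kappa e^{-Kb}R$, with $\kappa$ as in \eqref{eq:r}. Then $p\ge\chi_0\ge h^+$ on $C$, and the bound on $|p|$ holds. On $S_i$ we have $u=0$ and $\chi_0=h_i$, so $p-h_i\lesssim e^{-Kb}$. Since $h^+=h_i$ almost everywhere for $\mu_i$, this bounds the excess.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\paragraph{Step 1: if $c<\infty$, then $U_K-U_\infty\gtrsim e^{-cK}$.}
Let $p$ be a majorant with excess at most $\delta$, where $\delta>0$. By Lemma \ref{lem:poly}, $\|p-h_j\|_{S_j}\lesssim\delta$ for every $j$. Write $D_ep=p(\cdot+e)-p$. By \eqref{eq:growth}, there is $\delta'\lesssim\delta$ such that $\|D_ep\|_{S_j}\le\delta'$ whenever $e$ is parallel to $H_j$ and $|e|\le K^{-2}$.

Let $\Gamma$ be a crossing from $S_i$ to $T_i$ on which $G\le b$, where $c<b\le c+1$. Suppose that $z,z'\in\Gamma$ lie on exactly the same hulls $H_j$, and that $e=z'-z$ has length at most $K^{-2}$. For each hull that misses $z$, choose an affine function that vanishes on it and equals one at $z$. Let $\ell$ be the product of these functions. The polynomial $(D_ep)^N\ell$ has degree at most $NK+m$ and is bounded on $S$ by $\|\ell\|_S(\delta')^N$. The definition of $G$ gives
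\[
|D_ep(z)|^N\le\|\ell\|_S\,(\delta')^Ne^{(NK+m)b}.
\]
Taking $N$th roots and letting $N\to\infty$, we obtain
\begin{equation}\label{eq:diff}
|p(z')-p(z)|\lesssim\delta e^{Kb}.
\end{equation}

Since $\Gamma\subseteq\{\|z\|_1\le e^b\}$, we can split it into $O(K^{4d})$ sets, each of diameter at most $K^{-2}$ and each consisting of points on the same hulls. The image $\operatorname{Re}p(\Gamma)$ is an interval, because $\Gamma$ is connected. By \eqref{eq:diff}, its length is $\lesssim\delta e^{Kb}$. It contains a value at most $h_i+K^\kappa\delta$, taken on $S_i$. It also contains a value at least $\min\{h(x):h(x)>h_i\}$, taken on $T_i$. Hence $\delta\gtrsim e^{-Kb}$. The constants are uniform in $b\le c+1$, so we may let $b\downarrow c$. Lemma \ref{lem:dual} completes this step.

\paragraph{Step 2: the matching upper bound.}
Suppose that $c<\infty$. If all pieces have dimension $d$, then $G$ is admissible and Lemma \ref{lem:major} gives $U_K-U_\infty\lesssim e^{-cK}$.

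In general, let $G^\tau$ be the extremal function of $(1-\tau)S+\tau\Delta$. It is admissible by Lemma \ref{lem:adm}. These sets decrease to $S$ as $\tau\downarrow0$. The maximum modulus of a fixed polynomial on them converges to its maximum on $S$, so $G^\tau\uparrow G$ pointwise. Let $c'=\lim_{\tau\downarrow0}\pass(G^\tau)\le c$.

Choose crossings $\Gamma_\tau$ on which $G^\tau\le c'+\tau$. They are uniformly bounded. Along a subsequence they join the same pair $S_i,T_i$ and converge in Hausdorff distance to a crossing $\Gamma$. For fixed $\sigma$ and $\tau<\sigma$, we have $G^\sigma\le c'+\tau$ on $\Gamma_\tau$. By continuity, $G^\sigma\le c'$ on $\Gamma$. Hence $G\le c'$ on $\Gamma$. It follows that $c'=c$ and that the infimum defining $c$ is attained.

Apply Lemma \ref{lem:major} to each fixed $G^\tau$, and then let $\tau\downarrow0$. This gives $U_K-U_\infty\le e^{-cK+o(K)}$.

\paragraph{Step 3: the finite case.}
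Suppose that the condition in (a) fails. Then there is a crossing consisting of one segment in $H_i$, or of two segments meeting at a point of $H_i\cap H_j$. By \eqref{eq:growth}, $G$ is bounded on it, so $c<\infty$.

Suppose that the condition holds. Whenever $h_i\ne h_j$, the hulls are disjoint, so there is a real affine function $\ell_{ij}$ equal to one on $H_i$ and zero on $H_j$. For $q\in\Delta$, let $d_i(q)$ be the distance from $q$ to $H_i$. Its square is a quadratic polynomial. For each value $v$ among the $h_i$, put
\[
\chi_v=1-\prod_{i:\,h_i=v}\Big(1-\prod_{j:\,h_j\ne v}\ell_{ij}^2\Big)^2,
\]
and let $r=\sum_vv\chi_v$ and $F=\prod_id_i^2$. On $\Delta$ we have
\[
1-\chi_v=O\Big(\prod_{h_i=v}d_i^2\Big),\qquad\chi_v=O\Big(\prod_{h_j\ne v}d_j^2\Big).
\]

The compact sets $Z_v=\Delta\cap\bigcup_{h_i=v}H_i$ are disjoint. Near $Z_v$, the distances $d_j$ with $h_j\ne v$ are bounded below, so $r-v=O(F)$ there. We also have $h^+\le v$ at points of $C$ near $Z_v$, because $T_i$ is closed and misses $H_i$. Away from all the $Z_v$, the polynomial $F$ is bounded below on $\Delta$. Therefore $r+MF\ge h^+$ on $C$ for a large constant $M$. This polynomial equals $h_i$ on $S_i$ and has degree at most $\max(m^2,2m)$. So $U_K=U_\infty$ from that degree on, and Step 1 forces $c=\infty$.

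\paragraph{Step 4: the criterion for $c=0$.}
If $S_i$ meets $T_i$, a single point is a crossing and $c=0$. Conversely, suppose that $c=0$. Step 2 gives a crossing $\Gamma$ from some $S_i$ on which $G=0$.

We claim that $G>0$ outside $S$. For $z\notin\Delta$ this follows from $\|z\|_1>1$. For $z\in\Delta\setminus S$, the polynomial $1-\frac12\sum_y(q_y-z_y)^2$ in $q$ equals one at $z$ and takes values in $[0,1)$ on $S$. This proves the claim, so $\Gamma\subseteq S$.

Suppose that no $S_j$ meets $T_j$. Then pieces with different values are disjoint, so $\Gamma$ lies in the union of the pieces with value $h_i$. That union misses $T_i$, which is a contradiction.

\paragraph{Step 5: the gap is always $O(1/K)$.}
Beurling's function $B$ is entire of exponential type $2\pi$. It satisfies $B(0)=1$ and $0\le B(v)-\sgn v\le2(\sin\pi v/\pi v)^2$ for real $v$ \cite{vaaler}. Sum the integer translates in $\theta$ of
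\[
\tfrac12B\big(N(\tfrac14+\theta)\big)+\tfrac12B\big(N(\tfrac14-\theta)\big).
\]
The result is an even trigonometric polynomial, and hence equals $M(\cos2\pi\theta)$ for a polynomial $M$ of degree at most $N$. On $[-1,1]$,
\[
0\le M(v)-1[v\ge0]=O\big((1+N|v|)^{-2}\big),\qquad M(0)=1+O(N^{-2}).
\]

Write $C_x$ as an intersection of sets $\{\ell\ge0\}$, with each $\ell$ affine and $|\ell|\le1$ on $\Delta$. Let $M_x$ be the product of the corresponding polynomials $M(\ell)$. It is bounded on $\Delta$ and is at least $1_{C_x}$ there. Under each $\mu_i$, each $\ell$ either is constant or has a bounded density. Hence $\int(M_x-1_{C_x})\,d\mu=O(1/N)$.

The polynomial $\varphi(v)=1-(1-v)\prod_{j=2}^{|\mathcal X|}(1-v/j)^2$ is nonnegative on $[0,1]$ and at least one on $[1,\infty)$. It vanishes at zero and equals one at $1,\dots,|\mathcal X|$. For any $I\subseteq\mathcal X$, the polynomial $\varphi(\sum_{x\in I}M_x)$ therefore lies above the indicator of $\bigcup_{x\in I}C_x$, with integrated error $O(1/N)$. On $C$, the function $h^+$ is a constant plus a positive combination of such indicators. This gives a majorant of degree $O(N)$ with excess $O(1/N)$.

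\paragraph{Step 6: the order $1/K$ is exact under the condition in (b).}
Under that condition, two cells of one component share a facet and have different values of $h^+$. Take a small cylinder across this facet, on which the density is bounded below. On each transversal segment, $h^+$ is a step function and a majorant is a univariate polynomial of degree at most $K$.

By monotonicity of the gap, we may assume that $K$ is even. The function $\sigma(v)=\sgn\sin((K+2)\arccos v)$ is orthogonal on $[-1,1]$ to all polynomials of degree at most $K$, and $|\int_0^1\sigma|=\tan(\pi/(2K+4))$. The $L^1$ error on each segment is therefore at least a constant times $1/K$. Integrating over the cylinder finishes the proof. \hfill\qedsymbol

\section{Proof of Theorem \ref{thm:sample}}

Write $P=P_\mu$. Take $\omega=\omega(w)$ with $w(t)=\sqrt{P(t)/n}+1/n$.

\paragraph{Honesty and part (a).}
We have
\[
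E\sum_t\Big(\sqrt{\hat P(t)}-\sqrt{P(t)}\Big)^2\le\sum_{t:\,P(t)>0}\frac{E(\hat P(t)-P(t))^2}{P(t)}\le\frac Jn.
\]
By Markov's inequality, $\mu$ is feasible for the sample program with probability at least $1-\alpha$. On that event $\hat U\ge U_\infty\ge\eta$, which proves honesty.

On the same event, every feasible $\nu$ satisfies $|\sqrt{P_\nu}-\sqrt P|\le2\sqrt{J/(\alpha n)}$. This implies $|P_\nu-P|\le\lambda w$ with $\lambda=4J/\alpha$. The measure $\mu+(\nu-\mu)/\lambda$ is then feasible for $\omega(w)$, so $\hat U-U_\infty\le\lambda\omega$.

For the lower bound, let $\nu$ attain $\omega$. Put $\nu'=\mu+\epsilon(\nu-\mu)$ with $\epsilon=\alpha^2/(4J)$. Choosing $X$ to attain $h^+(q)$ gives a population with $\eta=U_\infty+\epsilon\omega$. Treating the cases $P(t)\ge1/n$ and $P(t)<1/n$ separately shows that $(\sqrt{P_{\nu'}(t)}-\sqrt{P(t)})^2\le4\epsilon/n$. By subadditivity of squared Hellinger distance, the two sample distributions are within total variation $\sqrt{4J\epsilon}=\alpha$. Honesty at $\nu'$ gives the claim.

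\paragraph{A norm comparison.}
Assume the conditions of (b). We show that
\begin{equation}\label{eq:norm}
\sum_tw(t)|f(t)|\approx\sup_H|p_f|e^{-KV_s}.
\end{equation}
Recall that $e^{Ks}=\sqrt n$. Let $\delta$ be the left side. Then $|f|\le n\delta$, so $|p_f(z)|\le n\delta\|z\|_1^K$. Lemma \ref{lem:poly} gives $Q_q(t)\lesssim P(t)$ for $q\in S$, so $\sum_tf(t)^2Q_q(t)\lesssim n\delta^2$. By Cauchy--Schwarz, for every positive $q\in S$,
\[
|p_f(z)|\lesssim\sqrt n\,\delta\Big(\sum_y|z_y|^2/q_y\Big)^{K/2}.
\]
These two bounds prove one direction.

Conversely, let $\delta$ be the right side of \eqref{eq:norm}. The same two bounds then hold on $H$, and hence on all of $\mathbb C^{\mathcal Y}$ by homogeneity and continuity. Apply Cauchy's coefficient estimate on the tori $|z_y|=t_y/K$ and $|z_y|^2=q_yt_y/K$. We obtain
\[
|f(t)|\,Q_{t/K}(t)\le n\delta,\qquad f(t)^2Q_q(t)\,Q_{t/K}(t)\le n\delta^2.
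\]
Since $t$ is a mode of $Q_{t/K}$, we have $Q_{t/K}(t)\ge1/J$. Integrating the second inequality over $\mu$ and summing over $t$ proves \eqref{eq:norm}.

\paragraph{Admissibility of $G_s$.}
For each piece, $\inf_{q\in S_i,\,q>0}\sum_y|z_y|^2/q_y$ is convex in $z$, because the sum is jointly convex in $(z,q)$. Its square root is therefore a norm, and this norm is at least $\|z\|_1$. It follows that $V_s\ge s+\log\|z\|_1$, and that $V_s$ is H\"older continuous of order $1/2$ on $H$, uniformly in $s$.

Let $L$ be a H\"older constant for $\min(G,V_s)$. If $v$ is a plurisubharmonic function below $\min(G,V_s)$, then so is $v(\cdot+e)-L|e|^{1/2}$. The supremum $G_s$ of such functions is thus H\"older continuous, and hence plurisubharmonic. It is invariant under conjugation and satisfies $\log\|z\|_1\le G_s\le G$. So $G_s$ is admissible, uniformly in $s$.

\paragraph{Part (b).}
Since $h^+$ is not almost surely constant, some $T_i$ is nonempty. Apply Lemma \ref{lem:major} with $u=G_s$ and $b=\min(s,\pass(G_s))$. Because $V_s\ge s\ge b$ and $V_s\ge G_s$, the resulting majorant $p_f$ satisfies $|p_f|\lesssim e^{K(V_s-b)}$. We also have $\bar p_f\le p_f$. Lemma \ref{lem:dual} and \eqref{eq:norm} now give $\omega\lesssim e^{-Kb}$, which is the required upper bound.

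For the lower bound, take any $f$. Let $\delta$ exceed its value in Lemma \ref{lem:dual}, and put $p=\bar p_f$. For $|e|\le K^{-2}$, the start of Step 1 in Appendix \ref{app:main} gives $\|D_ep\|_S\lesssim\delta$, and hence $|D_ep|\lesssim\delta e^{KG}$. Since $D_ep=D_ep_f$, equation \eqref{eq:norm} and the continuity of $V_s$ give $|D_ep|\lesssim\delta e^{KV_s}$. The function $K^{-1}\log|D_ep|$ is plurisubharmonic, so these bounds imply
\[
|D_ep|\lesssim\delta e^{KG_s}.
\]
This is \eqref{eq:diff} for crossings on which $G_s$ is bounded. The covering argument that follows \eqref{eq:diff} gives $\delta\gtrsim e^{-K\pass(G_s)}$, and so the same bound holds for $\omega$.

Finally, take $d\nu=(1+\epsilon n^{-1/2}(h^+-U_\infty))\,d\mu$ with a small constant $\epsilon$. This measure is feasible for $\omega(w)$. Hence $\omega\ge\epsilon n^{-1/2}\operatorname{Var}_\mu(h^+)$. \hfill\qedsymbol

\section{Proofs of the corollaries and of Equation \eqref{eq:example}}
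\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:width}]
The width is the sum of the gaps for $h$ and $-h$. The set $S^x$ is the union of the pieces whose relative interiors lie in $C_x$. For these pieces, $T_i$ is the union of the $C_{x'}$ with $h(x')>h(x)$ in the first problem, and with $h(x')<h(x)$ in the second. Apply Theorem \ref{thm:main} to both problems and take the smaller exponent.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:causal}]
Take any $\psi$ that is feasible for the oracle program. For each $(\mathbf a,\mathbf o,x)$, add to $\Lambda$ an independent draw from the true distribution of $q$ given $(\mathbf a,\mathbf o,x)$. Use an arbitrary point of $C_x$ if that event has probability zero. Let the proxies use the draw indexed by the realized values. This reproduces the observed distribution, so the sharp bounds contain the oracle bounds.

Conversely, take any model compatible with the data, and let $\psi'$ be its potential outcome distribution. In each stratum, its value of $P(X=x\mid\mathbf a,\mathbf o)$ lies within the sharp bounds for the indicator of $x$. Let $W_K$ be the largest width of these bounds. Then $\psi'$ violates the constraints of the oracle program by at most $W_K$. Hoffman's theorem \cite{hoffman} states that the distance to a fixed nonempty polyhedron is at most a constant times the largest constraint violation. So $\psi'$ is within $O(W_K)$ of an oracle feasible point.

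By Corollary \ref{cor:width}, the exponent for each indicator is at least $c_*$. Theorem \ref{thm:main} also gives $W_K=O(1/K)$, and gives $W_K=0$ for large $K$ if $c_*=\infty$.
\end{proof}

\begin{proof}[Proof of Equation \eqref{eq:example}]
The set $S^x$ is a segment of the line $\{(1-\theta)\delta_x+\theta\pi\}$, where $\delta_x$ is the point mass at $x$ and $\pi$ is the uniform distribution. Write $g_I$ for the extremal function of a real interval $I=[l,r]$, so that
\[
g_I(v)=\arccosh\frac{|v-l|+|v-r|}{r-l}.
\]

Let $k\ge3$. The $k$ complex lines are distinct and meet only at $\pi$, and $G=\infty$ off their union. On each line, $G\le g_{[\theta_0,\theta_1]}(\theta)$. Equality holds away from $\pi$, as one sees by multiplying high powers of a polynomial in $\theta$ by a fixed polynomial that vanishes on the other lines.

For $b<g_{[\theta_0,\theta_1]}(1)=\arccosh\rho$, a connected subset of $\{G\le b\}$ that meets $S^x$ is therefore confined to the compact ellipse $\{g_{[\theta_0,\theta_1]}\le b\}$ on its own line. That line meets the other $C_{x'}$ only at real $\theta\ge1$, which lie outside the ellipse. So the exponent is at least $\arccosh\rho$. The real path from $S^x$ through $\pi$ to $S^{x'}$ shows that it is no larger.

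Let $k=2$. In the coordinate $\xi=q_1-q_2$, the set $S$ is the preimage of $I=[(1-\theta_1)^2,(1-\theta_0)^2]$ under $\xi\mapsto\xi^2$. In one variable the extremal function is the Green function, so $G=\frac12g_I(\xi^2)$. Every connected set from $S^x$ to the other polytope meets the imaginary axis, where $G\ge\frac12g_I(0)=\frac12\log\rho$. The real segment between the two supports attains this value.

In both cases the optimal path joins the true supports. The exponent is therefore unchanged if $C_x$ is replaced by $S^x$.
\end{proof}

\end{document}
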